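# Recursive Identification of a Nonlinear Heteroscedastic Autoregression with Long Lags under a Memory Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nonlinear heteroscedastic autoregression with a fixed number $m\ge2$ of lags, none exceeding $L$, is read once by a procedure that retains $S$ bits. We assume that the mean and volatility are bounded and at least Lipschitz, the volatility is bounded away from zero, the noise has power tails, and each lag has an influence bounded below. For $S\ge C\ln^2L$, the number of observations needed to find the lags is $L+(L/S)^m$, up to logarithmic factors. For known lags, $n\ge2L$ observations and $S\ge C\ln^2n$, we find, again up to logarithmic factors, the minimax pointwise mean square errors for the mean, volatility and sensitivity functions. Neither stationarity nor mixing is assumed.

## 1. INTRODUCTION. PROBLEM SETTING

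Let the observations $X_1,\dots,X_n$ obey the equation

$$X_t=\Psi(U_t)+\Phi(U_t)\xi_t,\qquad U_t=(X_{t-i_1},\dots,X_{t-i_m}),\tag{1}$$

with independent identically distributed $\xi_t$ and lags $I=\{i_1<\dots<i_m\}\subset\{1,\dots,L\}$. The order $m\ge2$ is fixed and $L$ is known. The initial values $X_{1-L},\dots,X_0$ are not observed. Their law is arbitrary, and they are independent of $(\xi_t)_{t\ge1}$.

Kitaeva and Koshkin [1] identify this model in the general sense: they estimate the mean $\Psi(x)$, the volatility $\Phi^2(x)$ and the sensitivity functions $T_j(x)=\partial\Psi(x)/\partial x_j$. Their estimates are semi-recursive, that is, they are functions of a few sums updated with each observation. They take the lags as known and point out that the largest lag can be much greater than the order.

Recursion and long lags are in conflict, because forming every vector $U_t$ requires storing the last $i_m$ observations. We ask what can be identified when this is impossible, including the lags themselves.

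Fix $\beta\ge1$, $p>5$, $C_0\ge1$ and $\kappa>0$, and let $\nu$ be the largest integer less than $\beta$. All results concern the following class of models.

**(A1)** The functions $\Psi,\Phi$ and their partial derivatives up to order $\nu$ are bounded by $C_0$. The derivatives of order $\nu$ are Hölder with exponent $\beta-\nu$ and constant $C_0$. Also, $\Phi\ge1/C_0$.

**(A2)** The noise has zero mean, unit variance and an unknown density $f$ with $C_0^{-1}\le(1+|y|)^pf(y)\le C_0$.

**(A3)** For each $j$ there are $u,u'\in[-C_0,C_0]^m$, differing only in coordinate $j$, such that $|\Psi(u)-\Psi(u')|+|\Phi(u)-\Phi(u')|\ge\kappa$.

Unlike [1], we exclude linear growth of $\Psi,\Phi$ and light-tailed noise. On the other hand, we need no stationarity or mixing, and our constants do not depend on the lags.

An *$S$-bit procedure* has a state $M_t\in\{0,1\}^S$, with $M_0$ fixed. The state $M_t$ is an arbitrary measurable function of $t$, $M_{t-1}$, $X_t$ and a random seed independent of the data. The output is a function of $M_n$ and the seed. Computation time is unrestricted. The procedures we construct use only fresh random numbers at each step.

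Let $n^*(L,S)$ be the least $n$ for which some $S$-bit procedure outputs $I$ with probability at least $2/3$, for all lags, models and initial laws. Our main result (Theorems 1 and 2) is

$$c\left(L+\frac{(L/S)^m}{\ln^{m-1}L}\right)\le n^*(L,S)\le C\left(L+(L/S)^m\ln^mL\right).\tag{2}$$

The upper bound requires $S\ge C\ln^2L$. The lower bound holds for all $S\ge1$, provided that $C_0$ is large and $\kappa$ is small. Thus about $L^{1-1/m}$ bits are necessary and sufficient to find the lags from $O(L)$ observations. Theorems 3 and 4 give the accuracy with which $\Psi$, $\Phi^2$ and $T_j$ can be estimated.

Nonparametric estimation in model (1) was studied in [2, 3], and selection from a fixed range of lags in [4, 5], under mixing conditions. Ost and Takahashi [6] select lags comparable with the sample size in mixture transition distribution models. They first build a superset of the lags and then prune it, as Bresler [7] does for Ising models, and we follow this plan too. None of these works restricts memory. Memory bounds for independent observations are given in [8–11], among others. There each observation contains all the variables, so the difficulty of bringing distant observations together does not arise.

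The closest predecessor of our lower bound is the Boolean hidden matching problem [12] and its hypergraph version [13]. There the exponent $1-1/m$ is obtained by hypercontractivity, and our Lemma 4 adapts that idea. Those problems concern one message and a uniformly random system of disjoint equations. In (1) the equations overlap, they are all shifts of one unknown pattern, and every response later serves as a regressor. Moreover, (2) requires adding squared distances over many stretches of the stream. Tracking the information in the memory state step by step is a standard device; see, for example, [14].

The closest predecessors of Theorem 3 are two-party estimation of a correlation [15] and of a density at a point [16]. In particular, Liu [16] shows that the coordinates held by the sender drop out of the exponent of the rate. We know of no earlier counterpart of (2) or of Theorem 3 for autoregression.

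Below, $c,C>0$ are constants that may change from line to line. They depend only on $m,\beta,p,C_0,\kappa$ and, where it appears, on $x$. The numbers $L$ in Theorems 1, 2, 4 and $n$ in Theorem 3 are assumed sufficiently large. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{TV}$ for the total variation distance.

## 2. A RECURSIVE PROCEDURE FOR FINDING THE LAGS

Let $\mu$ be the probability measure with density proportional to $(1+|y|)^{-p}$. By (A1) and (A2), the density $q(y\mid u)$ of $X_t$ given $U_t=u$, with respect to $\mu$, satisfies

$$C_1^{-1}\le q(y\mid u)\le C_1.\tag{3}$$

For a set $K$ of lags and Borel sets $b=(b_\ell)_{\ell\in K}$, put $\chi_t(K,b)=\mathbf 1\{X_{t-\ell}\in b_\ell\text{ for all }\ell\in K\}$.

**Lemma 1** (number of visits). *Let $|K|\le k$, and let $\mathcal T$ be a finite set of times exceeding all lags in $K$. Let $c_t$ be independent Bernoulli$(\rho)$ variables, independent of the process. Put*

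$$Z=\sum_{t\in\mathcal T}c_t\chi_t(K,b),\qquad z=\rho|\mathcal T|\prod_{\ell\in K}\mu(b_\ell).$$

*Then, with constants depending also on $k$,*

$$\mathsf P(Z<cz)\le e^{-cz},\qquad \mathsf EZ\le Cz,\qquad \mathsf P\{Z>C(z+y)\}\le Ce^{-y}\quad(y\ge0).$$

The fourth conditional moments of $X_t$ are bounded. So if we clip $y$ at a large constant level, the conditional means of $y$ and $y^2$ change arbitrarily little. After an affine rescaling this gives Lipschitz functions $g_1,g_2:\mathsf R\to[0,1]$, the same for the whole class. By (A1) and (A3), the functions $G_a(u)=\mathsf E(g_a(X_t)\mid U_t=u)$ have two properties:

- they are Lipschitz in the maximum norm, with a constant $C_2$;
- for each pair $u,u'$ in (A3), $|G_a(u)-G_a(u')|\ge\kappa_1$ for some $a\in\{1,2\}$, where $\kappa_1>0$ is a constant.

Divide an interval $[-R,R]$ into equal *cells* of length at most $\eta$. A *$K$-box* is a choice of one cell for each lag in $K$. Of an observation we store only its cell, if any, and the values $\bar g_a(X_s)$ of $g_a(X_s)$ rounded to multiples of $\eta$. A *segment* consists of $N$ consecutive observations stored in this way. Define

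$$A_t(K,b,a)=\sum_{s=t}^{t+N-1}\chi_s(K,b)\,\bar g_a(X_s)\Big/\sum_{s=t}^{t+N-1}\chi_s(K,b),\qquad 0/0=0.$$

Computing this average requires only the segments starting at $t$ and at $t-\ell$, $\ell\in K$.

Put $\lambda=C_1^{2m(m+1)}$. For $D\subset I$ and a bounded function $G$ on $\mathsf R^D$, let $G^+$ and $G^-$ be the supremum and infimum of $\int Gw\,d\mu^D$ over probability densities $w$ with $\lambda^{-1}\le w\le\lambda$. For $D=\varnothing$ both equal the constant $G$.

**Lemma 2** (averages over a segment). *For any $k,R,\eta$ there is $C'$ such that, for $N=\lceil C'\ln L\rceil$, the following holds with probability at least $1-1/L$. For all $L<t\le L^{m+1}$, all $K\subset\{1,\dots,L\}$ with $|K|\le k$, all $K$-boxes $b$, all $u\in b$ and $a=1,2$,*

$$G^--C_3\eta\le A_t(K,b,a)\le G^++C_3\eta.$$

*Here $G(v)=G_a(u_{I\cap K},v)$ for $v\in\mathsf R^{I\setminus K}$, and $C_3=2C_2+3$.*

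**Lemma 3** (gap below the maximum). *There are constants $\gamma>0$ and $R\ge C_0$ with the following property. Let $\varnothing\ne D\subset I$, and let $G:\mathsf R^D\to[0,1]$ be $C_2$-Lipschitz with oscillation at least $\kappa_1$ on $[-C_0,C_0]^D$. Then*

$$\max_{[-R,R]^D}G\ge G^++\gamma.$$

Different candidate lag sets will be examined at different times. Without mixing, their prediction errors need not be comparable. Lemmas 2 and 3 give a comparison that is valid at all times: the largest local average can be reached only by conditioning on a missing true lag.

Take $\gamma,R$ from Lemma 3 and fix $\eta$ with $2C_3\eta<\min(\gamma,\kappa_1/2)$. Put

$$\rho=\min\{1,\ cS/(L\ln L)\},\qquad T=\lceil C\rho^{-m}\rceil,\qquad K_0=\varnothing.$$

The procedure has rounds $j=0,\dots,m-1$, each lasting $L+T+N$ steps. The $T$ times following the first $L$ steps of a round are its *candidate times*.

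1. Mark each time independently with probability $\rho$. Keep the segment starting at a marked time for $L+N$ steps. Always keep the latest $N$ observations.
2. In round 0, every candidate time is a *test time*. In later rounds, a candidate time $t$ is a test time with probability $\rho$, decided independently $L$ steps in advance. For such $t$, keep the segments starting at $t-\ell$, $\ell\in K_j$, until time $t+N-1$.
3. A set $J$ disjoint from $K_j$, with $1\le|J|\le m-j$, is *examined* at a test time $t$ if all times $t-\ell$, $\ell\in J$, are marked. In that case compute $A_t(K_j\cup J,(b,b'),a)$ for all $K_j$-boxes $b$, all $J$-boxes $b'$ and $a=1,2$.
4. For each pair $(b,a)$, keep only the largest value computed in the round and one set $J$ attaining it. At the end of the round, let $K_{j+1}$ be the union of $K_j$ and these sets.

Finally, use $L+N$ more steps to compute all $A_t(K_m,b,a)$ at one time $t$. Output those $\ell\in K_m$ for which, for some $a$, two boxes agreeing outside coordinate $\ell$ give values differing by more than $\kappa_1/2$.

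The sizes of all sets $K_j\cup J$ and $K_m$ are bounded by a constant $k$ determined by $m,R,\eta$. We take $N$ from Lemma 2 for this $k$. If the memory limit is ever exceeded, the procedure gives an arbitrary output.

**Theorem 1** (sufficient number of observations). *Let (A1)–(A3) hold and $S\ge C\ln^2L$. The procedure uses $S$ bits and at most $C\{L+(L\ln L/S)^m\}$ observations, and it outputs $I$ with probability at least $2/3$.*

## 3. LOWER BOUND FOR THE NUMBER OF OBSERVATIONS

We first choose the noise. Let $\zeta$ have density $f_\zeta(y)\propto(1+y^2)^{-p/2}$. Let $\upsilon$ be independent of $\zeta$, with an even Schwartz density whose characteristic function vanishes outside $[-1,1]$. The normalized square of the Fourier transform of a smooth even function supported in $[-1/2,1/2]$ is such a density.

The density $f_e$ of $e=\zeta+\upsilon$ satisfies $f_e(y)\asymp(1+|y|)^{-p}$ and $|f_e'(y)|\le C(1+|y|)^{-p-1}$. Hence $e/\sqrt{\mathsf Ee^2}$ satisfies (A2) for large $C_0$. We use two further properties.

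**(N1)** For any $y$ and $\sigma\ge1/2$, the variables $y+\sigma\upsilon$ and $y+\sigma e$ are uniform modulo 1, since their characteristic functions vanish at all nonzero multiples of $2\pi$.

**(N2)** The logarithm of the density of $y+\sigma e$ is Lipschitz in $(y,\sigma)\in[-1,1]\times[1/2,2]$, uniformly in its argument.

Put $L_0=\lfloor L/3\rfloor$, $w=\lceil(m+1)\ln L\rceil$ and $d_1=0$. Let $\mathcal D$ consist of the integer vectors $d=(d_2,\dots,d_m)$ such that

$$0<d_2<\dots<d_m\le L_0/w,\qquad \langle y,d\rangle\ne0\ \text{ for all }y\in\mathsf Z^{m-1}\text{ with }0<\|y\|_\infty\le2w.$$

The second condition removes at most $(4w+1)^{m-1}(L_0/w)^{m-2}$ vectors, so

$$|\mathcal D|\ge c(L/\ln L)^{m-1}.\tag{4}$$

For $d\in\mathcal D$, take the lags $i_j=2L_0+d_j$ and the model

$$X_t=\theta\cos2\pi\Big(\sum_{j=1}^mX_{t-i_j}-v_0\Big)+e_t,\tag{5}$$

where $\theta>0$ is a small constant and $v_0$ is any fixed number. It satisfies (A1)–(A3) if $C_0$ is large and $\kappa\le2\theta$.

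A stationary solution of (5) can be written explicitly. Let the *labels* $\omega_s$, $s\in\mathsf Z$, be independent and uniform on $\mathsf R/\mathsf Z$. Let $\zeta_s$ be independent copies of $\zeta$, independent of the labels. Put

$$V_s=\sum_{j=1}^m\omega_{s-d_j},\qquad W_s=\theta\cos2\pi(V_s-v_0)+\zeta_s,\qquad X_t=W_{t-2L_0}+\upsilon_t.\tag{6}$$

Here $\upsilon_t$ is drawn, using an auxiliary independent random number, from the law of $\upsilon$ conditioned on $X_t\equiv\omega_t\pmod1$.

By (N1), $\upsilon_t$ has the law of $\upsilon$ and is independent of all $\zeta_s$ and of the earlier labels and auxiliary numbers. So (5) holds with $e_t=\zeta_{t-2L_0}+\upsilon_t$. This solution is $L$-dependent. Denote the law of the construction by $\mathsf P_d$.

Let $f_v$ be the density of $W_s$ given $V_s=v$, and let $\bar f=\int_0^1f_v\,dv$. Each $V_s$ contains a new label, so under $\mathsf P_d$ the $W_s$ are independent with density $\bar f$. Let $\mathsf P_0$ be the law of the same construction when $(W_s)$ has this distribution but is independent of the labels. It depends on neither $d$ nor $v_0$.

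Let $A$ be a finite set of times and $M$ a function of $\omega_A=(\omega_s)_{s\in A}$ with at most $4^S$ values. For $J\subset A$ with $|J|=m$, call a function $h(\omega_J)$ *admissible* if $|h|\le1$ and its integral in each variable is zero. For $B\subset A\setminus J$, put

$$\alpha_J(B)=\sup_{h\text{ admissible}}\mathsf E\{h(\omega_J)\mid M,\omega_B\},\qquad a(J)=\mathsf E\,\alpha_J^2(\mathbf B\setminus J),$$

where $\mathbf B$ is an independent uniformly random subset of $A$. Set $a(J)=0$ if $J\not\subset A$.

**Lemma 4** (information on $m$-tuples of labels). *For $S\ge1$, $\ \sum_Ja(J)\le CS^m$.*

**Lemma 5** (information on a block of overlapping equations). *Let $A=\{1,\dots,2L_0\}$, let $M$ be as above, and fix the labels $\omega_s$, $s\le0$, arbitrarily. Put $W'=(W_1,\dots,W_{L_0})$ and $W''=(W_{L_0+1},\dots,W_{2L_0})$. If $\theta$ is small enough, depending on $m$ and $p$, there are numbers $F(d)\ge0$, determined by the function $M$ alone, such that*

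$$\mathsf E_d\,\mathrm{KL}\big(\mathsf P_d(W''\in\cdot\mid M,W')\,\big\|\,\bar f^{\otimes L_0}\big)\le F(d),\qquad \frac1{|\mathcal D|}\sum_{d\in\mathcal D}F(d)\le\frac{CS^m}{|\mathcal D|}+L_0e^{-w}.$$

**Theorem 2** (necessary number of observations). *Let $C_0$ be sufficiently large and $\kappa$ sufficiently small, depending on $m,\beta,p$. Let $S\ge1$ and*

$$n\le c\left\{L+(L/S)^m/\ln^{m-1}L\right\}.\tag{7}$$

*Then for every $S$-bit procedure the laws $\mathsf P_d^{\rm out}$ and $\mathsf P_0^{\rm out}$ of its output satisfy*

$$\frac1{|\mathcal D|}\sum_{d\in\mathcal D}\mathrm{TV}(\mathsf P_d^{\rm out},\mathsf P_0^{\rm out})\le\frac18.\tag{8}$$

*Consequently, the lower bound in (2) holds, even if the process is stationary and $\Psi$, $\Phi$, the noise law and $i_1$ are known.*

## 4. MSE OF THE ESTIMATES OF THE MEAN, VOLATILITY AND SENSITIVITY FUNCTIONS

Fix $x\in\mathsf R^m$. Let $H$ be $\Psi(x)$ or $\Phi^2(x)$, in which case $r=0$, or $T_j(x)$, in which case $r=1$ and we require $\beta>1$. Put $i_0=0$, $\Delta_k=i_k-i_{k-1}$, and

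$$\psi_r(n,S)=n^{-\frac{2(\beta-r)}{2\beta+m}}+\sum_{k=1}^m\left(\frac{\Delta_k}{nS}\right)^{\frac{2(\beta-r)}{2\beta+k-1}}.$$

Then $\psi_r(n,S)\asymp h(n,S)^{2(\beta-r)}$, where

$$h(n,S)=\max\Big\{n^{-\frac1{2\beta+m}},\ \max_k\big(\Delta_k/(nS)\big)^{\frac1{2\beta+k-1}}\Big\}.$$

Suppose first that the lags are known. Put

$$S'=S/\ln n,\qquad h=h(n,S'),\qquad \rho=\min\Big\{1,\ \frac{cS'}{\max_k\Delta_kh^{m-k+1}}\Big\},\qquad n_h=n\rho h^m.$$

For $i_m<t\le n$, if $|X_{t-i_m}-x_m|\le h$, open a record for $t$ with probability $\rho$. Add $X_{t-i_{m-1}},\dots,X_{t-i_1}$ to it as they arrive, and delete it as soon as some $|X_{t-i_j}-x_j|$ exceeds $h$. Let $\chi_t$ indicate that the record survives until time $t$. At that time update the sums

$$\Sigma=\sum_t\chi_t\,\pi(z_t)\pi(z_t)^{\mathrm T},\qquad \Upsilon_a=\sum_t\chi_t\,\pi(z_t)X_t^a\quad(a=1,2),\tag{9}$$

and delete the record. Here $z_t=(U_t-x)/h$, and $\pi(z)$ is the vector of monomials of degree at most $\nu$.

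If the least eigenvalue of $\Sigma$ is at least $cn_h$, form the local polynomial coefficients $\Sigma^{-1}\Upsilon_a$; otherwise use zero. The constant terms estimate $\Psi(x)$ and $\Psi^2(x)+\Phi^2(x)$. The linear terms for $a=1$, divided by $h$, estimate $T_j(x)$. Clip each estimate to the range allowed by (A1), and estimate $\Phi^2(x)$ by substitution, as in [1].

**Theorem 3** (minimax MSE for known lags). *Let the lags be known and $n\ge2i_m$. Then*

$$c\,\psi_r(n,S)\le\inf_{\widehat H}\sup\mathsf E(\widehat H-H)^2\le C\,\psi_r(n,S/\ln n).$$

*The infimum is over $S$-bit procedures, and the supremum is over initial laws and models satisfying (A1)–(A3). The lower bound holds for $S\ge1$ if $C_0$ is sufficiently large and $\kappa$ sufficiently small. The upper bound holds for $S\ge C\ln^2n$ and is attained by the estimates based on (9).*

Up to logarithmic factors, the rate available with unlimited memory is therefore reached exactly when $S$ exceeds

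$$\max_k\Delta_k\,n^{-(m-k+1)/(2\beta+m)}.$$

This threshold decreases as the sample grows.

**Theorem 4** (MSE for unknown lags). *Consider the class (A1)–(A3) with unknown $I\subset\{1,\dots,L\}$.*

*(a) Under the conditions of Theorem 2, including (7), every $S$-bit estimate of $\Psi(x)$, or of $T_j(x)$ when $\beta>1$, has MSE at least $c$ for some lags and some model.*

*(b) If $S\ge C\ln^2n$ and $n\ge C\{L+(L\ln L/S)^m\}\ln n$, one $S$-bit procedure estimates $H$ with MSE at most $C\psi_r(n,S/\ln n)$ for all lags, models and initial laws.*

All lemmas and theorems are proved in the Appendix.

## 5. SECOND-ORDER AUTOREGRESSION

Take $m=2$ and $\beta=2$ under the conditions of the theorems, and disregard logarithmic factors. With known lags, the minimax MSE for $\Psi(x)$ and $\Phi^2(x)$ is

$$n^{-2/3}+\frac{i_1}{nS}+\left(\frac{i_2-i_1}{nS}\right)^{4/5}.$$

For the lags $(1,L)$, the rate $n^{-2/3}$ requires $Ln^{-1/6}$ bits. For the lags $(L-1,L)$, it requires only $Ln^{-1/3}$ bits, because both coordinates can be checked before the long wait.

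Finding two unknown lags takes $L+(L/S)^2$ observations, so $\sqrt L$ bits do as well as unlimited memory. For a smaller memory, take $S=L^{1/4}$. With known lags, $2L$ observations already estimate $\Psi(x)$ with MSE $L^{-1/5}$. With unknown lags, the minimax MSE stays bounded away from zero until $n\approx L^{3/2}$. It then falls to $L^{-3/5}$ while $n$ grows by only a power of $\ln L$.

## 6. CONCLUSION

For models satisfying (A1)–(A3), and memory above a squared logarithm, we have determined up to logarithmic factors what recursive identification costs when the lags are long. Finding the lags takes $L+(L/S)^m$ observations. For known lags, the accuracy for the mean, volatility and sensitivity functions is governed by the gaps between consecutive lags.

The exact powers of the logarithms remain open. Theorem 1 relies on the two-sided bound (3), so it does not cover Gaussian noise or unbounded $\Psi$ and $\Phi$. The lower bounds are minimax statements and use a particular noise law from the class.

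## APPENDIX

The symbol $\triangledown$ closes a proof.

**Proof of Lemma 1.** The case $K=\varnothing$ is that of a binomial variable. Otherwise, each set $t-K$ meets fewer than $k^2$ other such sets. So $\mathcal T$ splits into at most $k^2$ classes, within each of which these sets are disjoint.

Within a class, each time involved has one prescribed set $b_\ell$. By (3), the conditional probability of hitting it, given the past, lies between $\mu(b_\ell)/C_1$ and $\min\{1,C_1\mu(b_\ell)\}$. Proceeding in time order, we can couple the hit indicators from below and from above with independent Bernoulli variables having these parameters. The contribution of each class to $Z$ thus lies between two binomial variables.

Chernoff's lower tail bound for the largest class gives the first inequality. The upper coupling and Chernoff's upper tail bound for all classes give the other two. $\triangledown$

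**Proof of Lemma 2.** Fix $t,K,b,a$ and one point $u\in b$. Put $D=I\setminus K$ and $\chi_s=\chi_s(K,b)$. Sums run over $t\le s<t+N$. We show that, outside an event of probability $C''e^{-c''N}$,

$$\sum\chi_s\ge c''N,\qquad \Big|\sum\chi_s\{g_a(X_s)-G_a(U_s)\}\Big|\le\eta\sum\chi_s,\tag{A.1}$$

$$(G^--\eta)\sum\chi_s\le\sum\chi_sG(X_{s-D})\le(G^++\eta)\sum\chi_s.\tag{A.2}$$

Here $c'',C''$ may depend on $k,R,\eta$. The first inequality in (A.1) follows from Lemma 1. The second then follows from Azuma's inequality, since $\chi_s$ is determined before time $s$.

For (A.2), condition on the initial values. The density of $X_1,\dots,X_{t+N}$ with respect to the product of the measures $\mu$ is $\prod_sq(X_s\mid U_s)$. Any $m$ variables enter at most $m(m+1)$ factors. By (3), the conditional density of $X_{s-D}$ given all the other variables therefore lies in $[\lambda^{-1},\lambda]$. By averaging, the same holds given any subset of the other variables.

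Split the times $s$ into at most $(k+m)^2$ classes in which the sets $s-(K\cup I)$ are disjoint. For one class, first reveal all variables except the vectors $X_{s-D}$ of that class. This determines its indicators $\chi_s$. Then reveal these vectors one at a time. Each $G(X_{s-D})$ has conditional mean in $[G^-,G^+]$, so Azuma's inequality in each class gives (A.2).

If $\chi_s=1$, then $|G_a(U_s)-G(X_{s-D})|\le C_2\eta$. Rounding costs at most $\eta$, and replacing $u$ by another point of $b$ changes $G^\pm$ by at most $C_2\eta$. This gives the stated inequalities. The number of choices of $t,K,b,a$ is polynomial in $L$, so a union bound completes the proof. $\triangledown$

**Proof of Lemma 3.** There are a number $z$ and two balls of radius $\kappa_1/(4C_2)$, centered in $[-C_0,C_0]^D$, with $G\le z$ on one and $G\ge z+\kappa_1/2$ on the other. Both have $\mu^D$-measure at least a constant $\pi_0>0$. Put

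$$\gamma=\pi_0\kappa_1/(4\lambda),\qquad \pi_1=\min(\pi_0,\gamma/\lambda).$$

Let $z^*$ be the largest number with $\mu^D(G\ge z^*)\ge\pi_1$. Then $z^*\ge z+\kappa_1/2$ and $\mu^D(G>z^*)\le\pi_1$. For any density $w$ with $\lambda^{-1}\le w\le\lambda$,

$$\int(G-z^*)w\,d\mu^D\le\lambda\pi_1-\frac{\pi_0\kappa_1}{2\lambda}\le-\gamma.$$

Hence $G^+\le z^*-\gamma$. Choose $R\ge C_0$ with $m\,\mu(|y|>R)<\pi_1$. Then the set $\{G\ge z^*\}$ meets $[-R,R]^D$. $\triangledown$

**Proof of Theorem 1.** The procedure takes at most $(m+1)(L+T+N)$ steps. This is within the stated bound and is less than $L^{m+1}$.

By Chernoff's bound, with probability at least $1-1/L$, every interval of length $L+N$ contains at most $C(\rho L+\ln L)$ marks and randomly chosen test times. Each costs $O(\ln L)$ bits, including its time index. The sets $K_j$, the current maxima and the latest segment cost $O(\ln L)$ bits in total. By the choice of $\rho$ and the condition on $S$, the memory limit is respected.

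A given set $D\subset I\setminus K_j$ with $1\le|D|\le m-j$ is examined at a given candidate time with probability at least $\rho^m$. Indeed, this probability is $\rho^{|D|}$ in round 0 and $\rho^{1+|D|}$ later. These events are independent over at least $T/m^2$ candidate times with disjoint sets $t-D$. With a large constant in $T$, the set $D$ is thus examined during the round with conditional probability at least $1-1/(10m)$.

Suppose that the event of Lemma 2 occurs, and that in each round $D=I\setminus K_j$ is examined whenever $1\le|D|\le m-j$. We prove by induction that $|K_j\cap I|\ge j$.

If $D$ is empty, there is nothing to prove. Otherwise $|D|\le m-j$. Take $u,u'$ from (A3) for a lag in $D$, together with the corresponding $a$. Take a $K_j$-box $b$ containing $u$ in the coordinates $I\cap K_j$. The function $G(v)=G_a(u_{I\cap K_j},v)$ satisfies the conditions of Lemma 3.

If $J\cap D=\varnothing$, Lemma 2 bounds every value computed for $(b,a)$ and $J$ by $G^++C_3\eta$. For $J=D$ and a box $b'$ containing a maximizer of $G$ on $[-R,R]^D$, the value is at least $G^++\gamma-C_3\eta$, which is larger. So the set retained for $(b,a)$ meets $D$, and the induction continues.

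Thus $I\subset K_m$, and each final average is within $C_3\eta$ of $G_a(u_I)$ for every $u$ in its box. For $\ell\notin I$, boxes agreeing outside $\ell$ give values within $2C_3\eta<\kappa_1/2$. For $\ell\in I$, some such pair gives a difference of at least $\kappa_1-2C_3\eta>\kappa_1/2$. The output is therefore $I$. The total failure probability is at most $2/L+1/10$. $\triangledown$

**Proof of Lemma 4.** We use Bonami's inequality [17, Theorem 9.21]: a polynomial $P$ of degree at most $m$ in independent fair signs satisfies $\|P\|_k\le(k-1)^{m/2}\|P\|_2$ for real $k\ge2$. It implies that, for admissible $h_J$ and real $c_J$,

$$\Big\|\sum_Jc_Jh_J(\omega_J)\Big\|_k\le2^mk^{m/2}\Big(\sum_Jc_J^2\Big)^{1/2}.\tag{A.3}$$

To see this, take an independent copy $\omega'$ and put

$$\widetilde h_J=\sum_{J'\subset J}(-1)^{|J'|}h_J(\omega_{J\setminus J'},\omega'_{J'}).$$

Then $\mathsf E(\widetilde h_J\mid\omega)=h_J$ and $|\widetilde h_J|\le2^m$. Exchanging $\omega_s$ and $\omega'_s$ changes the sign of $\widetilde h_J$ if $s\in J$ and leaves it unchanged otherwise. So $\sum c_J\widetilde h_J$ has the same law as $\sum c_J\widetilde h_J\prod_{s\in J}\epsilon_s$, with independent fair signs $\epsilon_s$. Jensen's inequality and Bonami's inequality, applied conditionally on $\omega,\omega'$, give (A.3).

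Now condition on $\mathbf B$ and $\omega_{\mathbf B}$, and consider only sets $J$ disjoint from $\mathbf B$. Let $\mathcal A$ be the event that $M$ takes a given value, and let $\pi>0$ be its conditional probability. For any admissible $h_J$, put $c_J=\mathsf E(h_J\mid\mathcal A)$. By Hölder's inequality,

$$\sum c_J^2=\mathsf E\Big(\sum c_Jh_J\,\Big|\,\mathcal A\Big)\le\pi^{-1/k}\Big\|\sum c_Jh_J\Big\|_k.$$

Apply (A.3) with $k=2+\ln(1/\pi)$ and take the supremum over the $h_J$. On $\mathcal A$ we get

$$\sum_{J\cap\mathbf B=\varnothing}\alpha_J^2(\mathbf B)\le C\{2+\ln(1/\pi)\}^m.$$

The values of $M$ with $\pi<4^{-S}e^{-y}$ have total probability at most $e^{-y}$. So the right-hand side has expectation at most $CS^m$. It remains to note that $a(J)=2^m\mathsf E[\mathbf 1\{J\cap\mathbf B=\varnothing\}\alpha_J^2(\mathbf B)]$. $\triangledown$

**Proof of Lemma 5.** Let $\varepsilon>0$ be a small constant depending only on $m$, to be chosen below. Since $\ln f_\zeta$ is Lipschitz, we can take $\theta$ so small that $|f_v/\bar f-1|\le\varepsilon/2$. Then

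$$f_v=(1-\varepsilon)\bar f+\varepsilon\widetilde f_v,\qquad 1/2\le\widetilde f_v/\bar f\le3/2,\tag{A.4}$$

where $\widetilde f_v$ is a density.

Fix $d\in\mathcal D$ and $L_0<s\le2L_0$. For a $\sigma$-field $\mathcal G$, put

$$\tau(\mathcal G)=\sup\Big\{\mathsf E(\varphi(V_s)\mid\mathcal G):\ |\varphi|\le1,\ \int\varphi=0\Big\}.$$

By Jensen's inequality, $\mathsf E\tau^2(\mathcal G)$ does not decrease when $\mathcal G$ is enlarged.

Let $\mathcal G_s=\sigma(M,W_1,\dots,W_{s-1})$. Given $\mathcal G_s$, the density of $W_s$ at $z$ is $\mathsf E(f_{V_s}(z)\mid\mathcal G_s)$. Taking $\varphi(v)=\pm\{f_v(z)/\bar f(z)-1\}$ shows that its $\chi^2$-divergence from $\bar f$ is at most $\tau^2(\mathcal G_s)$. By the chain rule, the expected divergence in the lemma is at most $\sum_s\mathsf E\tau^2(\mathcal G_s)$.

*Step 1: a small cluster of equations.* Call $t$ an equation and the times $t-d_j$ its labels. Toss independent coins $c_{t,j}$, $t\in\mathsf Z$, $1\le j\le m$, with success probability $\varepsilon^{1/m}$. An equation $1\le t<s$ is *open* if all its $m$ coins succeed. By (A.4), we may generate $W_t$ from $\widetilde f_{V_t}$ if $t$ is open and from $\bar f$ otherwise.

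Attach the coin $c_{t,j}$ to the label $t-d_j$. Each label has $m$ coins attached, and different labels have different coins. Assume $m\varepsilon^{1/m}\le1/2$. Then the labels in $A$ with a successful coin can be supplemented, independently, to form a uniformly random subset $\mathbf B$ of $A$. It contains all labels of open equations that lie in $A$.

Call two equations adjacent if they share a label. Each has at most $m^2$ neighbors. By traversing a spanning tree, we see that at most $m^{4(k-1)}$ connected sets of size $k$ contain $s$. Let $\mathcal C$ be the component of $s$ in the set consisting of $s$ and the open equations. For small $\varepsilon$,

$$\mathsf P(|\mathcal C|>w)\le(m^4\varepsilon)^w\le e^{-w}.$$

Suppose $k=|\mathcal C|\le w$, and let $Q$ be the set of labels of $\mathcal C$. Then $|Q|\le mk$. Also $Q\subset A$, because $wd_m\le L_0$.

Let $\mathbf e_1=0$, and let $\mathbf e_2,\dots,\mathbf e_m$ be the unit vectors of $\mathsf Z^{m-1}$. By the definition of $\mathcal D$, the map $y\mapsto s-\langle y,d\rangle$ is injective on $\{\|y\|_\infty\le w\}$. Under this map, $\mathcal C$ is the image of a set $\Gamma\ni0$ of size $k$, connected by the steps $\mathbf e_i-\mathbf e_j$. The set $Q$ is the image of $\Gamma^+=\Gamma+\{\mathbf e_1,\dots,\mathbf e_m\}$.

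*Step 2: removing the other equations.* Enlarge $\mathcal G_s$ to $\mathcal G'$ by revealing the coins, $\mathbf B$ and $\omega_{\mathbf B\setminus Q}$. In Steps 2 and 3, the coins and $\mathbf B$ are held fixed.

The variables $W_t$ of closed equations are independent of everything else. All labels of open equations outside $\mathcal C$ are now known. So only the $W_t$ with $t\in\mathcal C\setminus\{s\}$ carry further information. By Bayes' formula, they reweight the conditional law given $(M,\omega_{\mathbf B\setminus Q})$ by

$$\Lambda=\prod_{t\in\mathcal C\setminus\{s\}}\frac{\widetilde f_{V_t}(W_t)}{\bar f(W_t)}\in[2^{-k},2^k].$$

Treating the observed $W_t$ as constants in $\Lambda$, we obtain

$$\tau(\mathcal G')\le2^k\sup_\varphi\big|\mathsf E\{\varphi(V_s)\Lambda\mid M,\omega_{\mathbf B\setminus Q}\}\big|.\tag{A.5}$$

*Step 3: every component involves $m$ labels that determine $(s,d)$.* Regard $Y=\varphi(V_s)\Lambda$ as a function of $\omega_Q$. Let $\mathsf E_l$ denote integration in $\omega_l$, and write the Hoeffding decomposition

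$$Y=\sum_{Q'\subset Q}Y_{Q'},\qquad Y_{Q'}=\prod_{l\in Q'}(1-\mathsf E_l)\prod_{l\in Q\setminus Q'}\mathsf E_l\ Y.$$

Then $|Y_{Q'}|\le2^{(m+1)k}$. The component $Y_{Q'}$ is the part of the Fourier series of $Y$ whose frequency vectors have support exactly $Q'$.

The variables $V_t$, $t\in\mathcal C$, are independent and uniform, and $Y$ is a function of them with mean zero. So every frequency vector of $Y$, viewed on $\Gamma^+$, is the coefficient array of a product $P_1P_2$ of Laurent polynomials. Here $P_1\ne0$ is supported on $\Gamma$, and $P_2=1+z_2+\dots+z_m$.

For a nonzero linear functional on $\mathsf R^{m-1}$, consider its maximum minus its minimum over the support of a polynomial. This width is additive under multiplication, because Laurent polynomials have no zero divisors. It is positive for $P_2$. Therefore the support of $P_1P_2$ lies in no affine hyperplane, and it contains $m$ affinely independent points.

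Let $\mathcal Y(\Gamma)$ be the set of affinely independent tuples $\mathbf y=(y_1,\dots,y_m)$ in $\Gamma^+$, and put

$$J(\mathbf y,s,d)=\{s-\langle y_i,d\rangle:\ 1\le i\le m\}.$$

We have shown that each $Q'$ with $Y_{Q'}\ne0$ contains such a set $J$. With $\omega_{Q\setminus J}$ fixed, $2^{-(m+1)k}Y_{Q'}$ is an admissible function of $\omega_J$. Condition additionally on $\omega_{Q\setminus J}$ in each term of (A.5), and apply the Cauchy–Schwarz inequality. This gives

$$\tau^2(\mathcal G')\le C^k\sum_{\mathbf y\in\mathcal Y(\Gamma)}\mathsf E\big\{\alpha_J^2\big((\mathbf B\cup Q)\setminus J\big)\,\big|\,M,\omega_{\mathbf B\setminus Q}\big\},\qquad J=J(\mathbf y,s,d),$$

where $C$ depends only on $m$.

*Step 4: summation.* For a fixed $\Gamma$ to describe the cluster, its $k-1$ equations other than $s$ must be open. This event has probability at most $\varepsilon^{k-1}$. It depends only on coins attached to $Q$, so it is independent of $(\omega,\mathbf B\setminus Q)$. Moreover,

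$$\mathsf E\,\alpha_J^2\big((\mathbf B\cup Q)\setminus J\big)=\mathsf E\{\alpha_J^2(\mathbf B\setminus J)\mid\mathbf B\supset Q\setminus J\}\le2^{mk}a(J).$$

Since $\tau\le1$, we conclude that $\sum_s\mathsf E\tau^2(\mathcal G_s)\le F(d)$, where

$$F(d)=L_0e^{-w}+\sum_s\ \sum_{|\Gamma|\le w}\varepsilon^{|\Gamma|-1}C^{|\Gamma|}\sum_{\mathbf y\in\mathcal Y(\Gamma)}a\big(J(\mathbf y,s,d)\big).$$

These numbers are determined by the function $M$.

For fixed $\mathbf y$, affine independence means that the ordered tuple $(s-\langle y_i,d\rangle)_{i\le m}$ determines $(s,d)$. By Lemma 4,

$$\sum_{s,d}a\big(J(\mathbf y,s,d)\big)\le m!\sum_Ja(J)\le CS^m.$$

There are at most $m^{4(k-1)}$ sets $\Gamma$ of size $k$, and $|\mathcal Y(\Gamma)|\le(mk)^m$. For small $\varepsilon$ the remaining series over $k$ converges, which proves the lemma. $\triangledown$

**Proof of Theorem 2.** If $n\le2L_0$, the observations are functions of $(W_s)_{s\le0}$, $\omega_1,\dots,\omega_n$ and the auxiliary numbers. Their law is then the same under $\mathsf P_d$ and $\mathsf P_0$. So let $n>2L_0$. For small $c$, (7) then gives

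$$n\le2c\,(L/S)^m/\ln^{m-1}L.\tag{A.6}$$

Fix the seed and the auxiliary numbers in (6). It suffices to prove (8) conditionally on them.

Let block $b$ consist of the times in $((b-1)L_0,bL_0]$. Write $W^{(b)}$ and $\omega^{(b)}$ for its variables, and put $n_0=\lceil n/L_0\rceil$. Let $M^{(b)}$ be the state at time $\min(bL_0,n)$, taken constant for $b\le0$. Let $\mathcal H_b$ be generated by all $M^{(b')}$ and $W^{(b')}$ with $b'\le b$.

By (6), $M^{(b)}$ is a function of $(M^{(b-1)},W^{(b-2)},\omega^{(b)})$, and this function does not depend on $d$. Under both laws, $\omega^{(b)}$ is uniform and independent of $\mathcal H_{b-1}$. Thus $\mathsf P_d$ and $\mathsf P_0$ agree on $\mathcal H_0$ and give the same conditional law of $M^{(b)}$ given $\mathcal H_{b-1}$. The only contribution of block $b$ to their divergence is

$$D_b=\mathrm{KL}\big(\mathsf P_d(W^{(b)}\in\cdot\mid\mathcal H_{b-1},M^{(b)})\,\big\|\,\bar f^{\otimes L_0}\big).$$

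Condition on all $\omega_s,\zeta_s$ with $s\le(b-2)L_0$; these determine $\mathcal H_{b-2}$. The pair $(M^{(b-1)},M^{(b)})$ becomes a function of $(\omega^{(b-1)},\omega^{(b)})$ with at most $4^S$ values. This function is determined by $(M^{(b-2)},W^{(b-3)},W^{(b-2)})$, in the same way for all $d$.

Lemma 5 and the convexity of KL therefore give $\mathcal H_{b-2}$-measurable variables $F_b(d)$ with $\mathsf E_d(D_b\mid\mathcal H_{b-2})\le F_b(d)$. For every realization they satisfy

$$\frac1{|\mathcal D|}\sum_d\sum_{b=1}^{n_0}F_b(d)\le\delta:=n_0\Big(\frac{CS^m}{|\mathcal D|}+L_0e^{-w}\Big).\tag{A.7}$$

By (4) and (A.6), $\delta$ is as small as we wish if $c$ is small and $L$ is large.

Inequality (A.7) can be integrated only under a law that does not depend on $d$, so we use a stopping argument. Let $b_d$ be the largest $b\in\{0,\dots,n_0\}$ with $F_1(d)+\dots+F_b(d)\le\delta^{2/3}$. Then $\{b_d\ge b\}\in\mathcal H_{b-2}$. By the chain rule, the divergence between the laws of the sequence $(M^{(b)},W^{(b)})$ stopped at $b_d$ is

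$$\sum_{b\ge1}\mathsf E_d\,\mathbf 1\{b_d\ge b\}D_b\le\mathsf E_d\sum_{b=1}^{b_d}F_b(d)\le\delta^{2/3}.$$

For any event $\mathcal A$ concerning the output, $\mathcal A\cup\{b_d<n_0\}$ is determined by the stopped sequence. By Pinsker's inequality,

$$\mathsf P_d(\mathcal A)\le\mathsf P_0(\mathcal A)+\mathsf P_0(b_d<n_0)+\delta^{1/3}.$$

By (A.7) and Markov's inequality, the average of $\mathsf P_0(b_d<n_0)$ over $d$ is at most $\delta^{1/3}$. The left-hand side of (8) is thus at most $2\delta^{1/3}\le1/8$.

Different $d$ give different lag sets. So the probability of a correct output, averaged over $d$, is at most $1/|\mathcal D|+1/8<2/3$. $\triangledown$

**Proof of Theorem 3.** *Upper bound.* Note that $h\le1$. A record that is alive between the times $t-i_k$ and $t-i_{k-1}$ has passed $m-k+1$ tests. At any moment, at most $\Delta_k$ values of $t$ are at this stage. By Lemma 1, with probability at least $1-n^{-2}$, the number of records never exceeds

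$$C\Big(\rho\sum_k\Delta_kh^{m-k+1}+\ln n\Big).$$

Also, $\mathsf P(\max_t|X_t|>n)\le Cn^{-3}$. Outside these exceptional events, all numbers can be kept to precision $n^{-10}$ in $O(\ln n)$ bits each, and $S$ bits suffice. Since the estimates are clipped, the exceptional events and the rounding contribute $O(n^{-2})$ to the MSE.

By the choice of $h$ and $\rho$,

$$n_h\asymp\min\{nh^m,\ \min_knS'h^{k-1}/\Delta_k\}\ge h^{-2\beta}.$$

Divide $[-1,1]^m$ into a fixed number of small cubes. By the equivalence of norms, they can be chosen so that every polynomial of degree at most $\nu$ with unit coefficient vector has modulus at least $c$ throughout one of them. By Lemma 1, with probability at least $1-Ce^{-cn_h}$, each cube contains at least $cn_h$ points $z_t$ with $\chi_t=1$. On this event the least eigenvalue of $\Sigma$ is at least $cn_h$.

Let $\vartheta_a$ be the vector of Taylor coefficients at zero of $z\mapsto\mathsf E(X_t^a\mid U_t=x+hz)$. Then

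$$\Upsilon_a-\Sigma\vartheta_a=\sum_t\chi_t\pi(z_t)\{X_t^a-\mathsf E(X_t^a\mid U_t)\}+O(h^\beta)\sum_t\chi_t.$$

The first sum is a martingale with second moment at most $Cn_h$. By Lemma 1, $\mathsf E(\sum\chi_t)^2\le Cn_h^2$. Hence

$$\mathsf E(\widehat H-H)^2\le Ch^{-2r}(h^{2\beta}+n_h^{-1})+Ce^{-cn_h}+Cn^{-2}\le Ch^{2(\beta-r)}.$$

*Lower bound.* Fix the seed. Put $h=h(n,S)/8\le1/8$ and $\delta=c_0h^\beta$, with $c_0$ small. Take a smooth function $K$ supported in $[-1,1]$ with $|K|\le1$, $K(0)\ne0$ and $K'(0)\ne0$. Define

$$a_j(y)=\sum_{z\in\mathsf Z}K\Big(\frac{y-x_j-z/2}{h}\Big),\qquad a(u)=\prod_ja_j(u_j),\qquad \Psi_0(u)=\frac1{2m}\sum_j\cos4\pi u_j.$$

These functions have period $1/2$ in each variable. Let $\epsilon(y)=1$ if $y-x_m\in[-1/4,1/4)$ modulo 1, and $\epsilon(y)=-1$ otherwise. The function $b(u)=\delta\epsilon(u_m)a(u)$ is smooth, since $a_m$ vanishes near the jumps of $\epsilon$. Its Hölder norm is at most $Cc_0$.

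For the targets $\Psi(x)$ and $T_j(x)$, and for the target $\Phi^2(x)$, use respectively the pairs of models

$$X_t=\Psi_0(U_t)\pm b(U_t)+e_t,\qquad X_t=\Psi_0(U_t)+\{1\pm b(U_t)\}e_t.$$

They satisfy (A1)–(A3), and the two values of $H$ differ by at least $c\delta h^{-r}$. Take the initial values independent and uniform on $[0,1)$.

By (N1), $X_t$ modulo 1 is uniform and independent of the past. So $Y_t=X_t\bmod1/2$ and the fair sign $\epsilon_t=\epsilon(X_t)$ are independent of each other and of the past.

Compare either model with the reference process in which $\epsilon_{t-i_m}$ in $b(U_t)$ is replaced by a fresh fair sign. The reference process is the same for both models, and its transition density depends only on past values of $Y$. By (N2), the ratio of the true transition density to the reference one has the form $1\pm\epsilon_{t-i_m}\gamma_t$. Here $\gamma_t$ is a function of $X_t$ and the past values of $Y$, and $|\gamma_t|\le C\delta|a(U_t)|$.

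The variable $Z_t=(M_t,Y_{\le t})$ is a function of $(Z_{t-1},X_t)$. By the chain rule, the data processing inequality and $\mathrm{KL}\le\chi^2$, the divergence between the true and reference laws of $Z_n$ is at most $C\delta^2\Xi$, where

$$\Xi=\sum_{t=1}^n\mathsf E\Big[a^2(U_t)\{\mathsf E(\epsilon_{t-i_m}\mid Z_{t-1})\}^2\Big].$$

The expectations are under the true law. Clearly $\Xi\le Cnh^m$. We claim that also

$$\Xi\le Ch^{k-1}nS/\Delta_k,\qquad k=1,\dots,m.\tag{A.8}$$

Fix $k$ and $t$. Put $s=t-i_m$, and let $\tau$ be the multiple of $\Delta_k$ in $[t-i_k,t-i_{k-1})$. Then $s\le\tau<t$. Take $M_\tau$ constant if $\tau\le0$, and put

$$\bar\epsilon_t=\mathsf E(\epsilon_s\mid X_{<s},Y_{\le\tau},M_\tau).$$

Given $X_{\le\tau}$, the law of $X_{\tau+1},\dots,X_{t-1}$ depends only on $Y_{\le\tau}$ and on signs with index less than $s$. So adding these observations to the condition does not change $\bar\epsilon_t$. The enlarged condition determines $Z_{t-1}$, which in turn determines $a(U_t)$. By Jensen's inequality, term $t$ of $\Xi$ is at most $\mathsf E\,a^2(U_t)\bar\epsilon_t^{\,2}$.

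The $k-1$ times $t-i_1,\dots,t-i_{k-1}$ are later than $\tau$. Their $Y$-values are independent, uniform and independent of $\bar\epsilon_t$. So this term is at most $Ch^{k-1}\mathsf E\bar\epsilon_t^{\,2}$.

The sign $\epsilon_s$ is independent of $(X_{<s},Y_{\le\tau})$. Writing $\mathrm I$ for mutual information, Pinsker's inequality gives

$$\mathsf E\bar\epsilon_t^{\,2}\le2\,\mathrm I(\epsilon_s;M_\tau\mid X_{<s},Y_{\le\tau})\le2\,\mathrm I(X_s;M_\tau\mid X_{<s},Y_{\le\tau}).$$

By the chain rule, the sum of these bounds over all $t$ with the same $\tau$ is at most $2S\ln2$. It is zero if $\tau\le0$. There are at most $n/\Delta_k$ positive values of $\tau$, so (A.8) follows.

Use the bound on $\Xi$ corresponding to the largest term in $h(n,S)$. It gives $\delta^2\Xi\le Cc_0^2$. For small $c_0$, the laws of the output under the two models are therefore within $1/2$ in total variation. This remains true after averaging over the seed.

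Finally, if two target values differ by $\Delta$, the larger of the two mean square errors is at least

$$\Delta^2(1-\mathrm{TV})/4.\tag{A.9}$$

This yields the lower bound $ch^{2(\beta-r)}$. $\triangledown$

**Proof of Theorem 4.** (a) Apply (8) to model (5) with $v_0=\sum_jx_j-1/8$ and with $v_0+1/2$. The law $\mathsf P_0$ is the same in both cases. Hence, for some $d$, the two output laws are within $1/4$ in total variation. The two values of $\Psi(x)$ differ by $\sqrt2\,\theta$, and those of $T_j(x)$ by $2\sqrt2\,\pi\theta$. Now apply (A.9).

(b) On the first half of the sample, run the procedure of Theorem 1 with $\lfloor S/2\rfloor$ bits, $\lceil C\ln n\rceil$ times in succession. Storing all its outputs takes $O(\ln^2n)$ bits. Theorem 1 allows any initial law, so each run is correct with conditional probability at least $2/3$ given the past. The most frequent output is therefore $I$ with probability at least $1-n^{-2}$.

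On the second half, use these lags in the estimate of Theorem 3. Since that estimate is clipped, a wrong choice of lags adds only $O(n^{-2})$ to the MSE. $\triangledown$
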